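# Minimax Testing of Zero Bias in Fully Visible Boltzmann Machines: A Phase Transition at Width One

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hypothesis that a fully visible Boltzmann machine has zero bias can be tested with a pseudolikelihood Wald statistic, but the sandwich form of that statistic needs at least as many observations as there are units, $d$. In this article, we determine how far the sample size can be lowered when the couplings are unknown and the width of the machine is at most a fixed $w$. For large $d$, and alternatives whose mean is at Mahalanobis distance at least $\epsilon\le 1$ from zero, the optimal sample size has order $\sqrt d/\epsilon^2$ if $w\le1$. It has order $\sqrt d/\epsilon^2+d^{2/3}/\epsilon^{4/3}$ for every $w>1$. The same rates hold for separation in the Euclidean norm of the bias or in root symmetrized Kullback-Leibler divergence, up to a factor $(\log d)^{2/3}$ when $w>1$. The lower bounds apply to all tests, whatever their computational cost. With known couplings and Euclidean separation, the order is $\sqrt d/\epsilon^2$ at every fixed width.

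## 1 Introduction

The fully visible Boltzmann machine (FVBM), or Ising model, is the network of [1] without hidden units. It assigns to $x\in\{-1,1\}^d$ the probability

$$\mathbb P(X=x;\theta)=\frac1{Z(\theta)}\exp\left(\tfrac12x^TMx+b^Tx\right),\tag{1}$$

where $\theta=(M,b)$, the coupling matrix $M=(m_{jk})$ is symmetric with zero diagonal, and $b$ is the bias vector. The *width* of the machine is $\max_j\left(|b_j|+\sum_k|m_{jk}|\right)$.

For fixed $d$, the maximum pseudolikelihood estimator was proved consistent in [13] and asymptotically normal by Nguyen and Wood [18]. The latter apply their theorem to a Wald test of $b=0$, with $M$ as a nuisance parameter. This hypothesis says that $X$ and $-X$ have the same law. Their sandwich covariance estimate has rank at most the sample size $n$, so the statistic cannot be formed when $n<d$.

High-dimensional results are available for several related problems. When $M=0$ is known, the optimal sample size has order $\sqrt d/\epsilon^2$ [5]. Tests of independence and of a fully specified model are given in [10]. Detection of a bias from a single observation, mostly with known couplings, is studied in [3, 11, 17]. General tests for a mean vector [2, 4, 9] use a sample size proportional to the Frobenius norm of the covariance matrix, and this norm can have order $d$ at any width above one. In linear regression, an unknown and unrestricted design covariance raises the cost of detecting a signal from order $\sqrt d$ to order $d$ [14]. We know of no earlier lower bound beyond $\sqrt d/\epsilon^2$ for the problem of [18] at bounded width, nor of an upper bound that is sublinear in $d$ at all fixed widths.

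In this article, we show that for fixed separation and error probabilities, the exponent of $d$ in the optimal sample size is $1/2$ for widths up to and including one. It is $2/3$ for every fixed width above one. The second rate has the same form as the rate for comparing two distributions on $d$ points [6], although we do not use that result.

The lower bound comes from an explicit family of machines. Ferromagnetic blocks act as single large units, and a weak rank-one coupling suppresses one hidden linear combination of them. A bias along that combination is hard to detect unless the combination is known. The use of blocks as single units comes from computational hardness proofs [12, 21], and [20] gives a recent computational transition for learning to sample. The suppressed direction is an analogue of the negatively spiked covariance model [19]. For the upper bounds, we prove a covariance estimate that remains valid at width one, and we analyze a ridge-regularized Hotelling statistic in the spirit of [8].

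Section 2 formulates the problem. We prove the lower bounds in Section 3, construct the tests in Section 4, and conclude in Section 5.

## 2 The Zero-Bias Hypothesis

Let $\Omega(w)$ be the set of $d$-unit machines of width at most $w$, and let $X_1,\dots,X_n$ be an iid sample from one of them. Write $\mu$ and $\Sigma$ for the mean and covariance matrix of $X$. We consider three measures of departure from $b=0$:

$$\Delta_1=(\mu^T\Sigma^{-1}\mu)^{1/2},\qquad \Delta_2=\|b\|,\qquad \Delta_3=(b^T\mu)^{1/2}.$$

Here, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_F$ will denote the Frobenius norm. The first measure is the Mahalanobis distance of $\mu$ from zero. The square of the third is the sum of the two Kullback-Leibler (KL) divergences between the machines $(M,b)$ and $(M,0)$.

Fix $w>0$ and $\alpha\in(0,1/2)$. For each of these measures $\Delta$, let $N(\Delta)$ be the least $n$ for which some test, possibly randomized, has both of the following properties.

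**T1** It rejects with probability at most $\alpha$ at every $\theta\in\Omega(w)$ with $b=0$.

**T2** It rejects with probability at least $1-\alpha$ at every $\theta\in\Omega(w)$ with $\Delta\ge\epsilon$.

Define $N^*(\Delta)$ in the same way for tests that are also given $M$.

Throughout, $0<\epsilon\le1$, and $d$ exceeds a threshold that depends only on $w$ and $\alpha$. The positive constants $c$ and $C$ depend only on $w$ and $\alpha$, and may change between lines. The symbol $\asymp$ denotes equality up to such constants.

### 2.1 Pseudolikelihood Scores

Let $m_j$ be the $j$th column of $M$, and put

$$t_j(x)=\tanh(m_j^Tx+b_j),\qquad r_j(x)=x_j-t_j(x).$$

Then $t_j$ is the conditional mean of $X_j$ given the other units, and $r_j$ is the pseudolikelihood score for $b_j$.

Let $\partial_jf$ be half the difference between the values of $f$ at $x_j=1$ and $x_j=-1$. Neither $\partial_jf$ nor $f-x_j\partial_jf$ depends on $x_j$. Conditioning on the other units therefore gives

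$$\mathbb E(r_jf)=\mathbb E\left[(1-t_j^2)\,\partial_jf\right].\tag{2}$$

The following consequences of (2) are of a standard kind (cf. [7]).

**Lemma 1.** *Let $\theta\in\Omega(w)$ and $c_w=(1+w)^{-1}\cosh^{-4}w$.*

*(i) The matrix $D=\mathbb E(rX^T)$ is diagonal, with diagonal entries in $[\cosh^{-2}w,1]$. The matrix $A=\mathbb E(rt^T)$ satisfies $|A_{jk}|\le|m_{jk}|$. Moreover, $\mathbb E(rr^T)\preceq(1+w)I$.*

*(ii) We have $\Sigma\succeq c_wI$, $\ b^T\mu\ge c_w\|b\|^2$, and $\|\mu\|\ge c_w\max(\Delta_1,\Delta_2,\Delta_3)$.*

*Proof.* Apply (2) to $f=x_k$ and to $f=t_k$, noting that $|\partial_jt_k|\le|m_{jk}|$. This gives the claims about $D$ and $A$. The symmetric matrix $\mathbb E(rr^T)=D-A$ then has absolute row sums at most $1+w$, which completes (i).

For a unit vector $v$, the Cauchy-Schwarz inequality gives

$$\cosh^{-4}w\le(v^TDv)^2=\operatorname{Cov}(v^Tr,v^TX)^2\le(1+w)\,v^T\Sigma v.$$

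Along the path $(M,sb)$, $0\le s\le1$, the mean of $b^TX$ starts at zero. Its derivative is the variance of $b^TX$, which is at least $c_w\|b\|^2$. Hence $b^T\mu\ge c_w\|b\|^2$, and so $\|\mu\|\ge c_w\|b\|$. It follows that $\Delta_1^2$ and $\Delta_3^2$ are at most $\|\mu\|^2/c_w$. Since $c_w\le1$, this proves (ii). □

## 3 Lower Bounds

We use the second moment method. Let $Q$ be a null machine and $P_u$ an alternative with a random index $u$. Put $L_u=dP_u/dQ$, and let $u'$ be an independent copy of $u$. The chi-squared divergence of the mixture $\mathbb E_uP_u^{\otimes n}$ from $Q^{\otimes n}$ satisfies

$$1+\chi^2=\mathbb E_{u,u'}\left[\left\{\mathbb E_Q(L_uL_{u'})\right\}^n\right].\tag{3}$$

The total variation distance is at most $\frac12\sqrt{\chi^2}$. Thus, if every $P_u$ lies in $\Omega(w)$ and has $\Delta\ge\epsilon$, no test satisfies T1 and T2 when $\chi^2<4(1-2\alpha)^2$.

For the main construction, suppose that $w>1$ and $d^{-1/4}\le\epsilon\le1$. Set

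$$\beta=\frac{1+w}2,\qquad p=\left\lceil(d/\epsilon^2)^{2/3}\right\rceil,\qquad B=\lfloor d/p\rfloor.$$

Then $d^{2/3}\le p\le d$, $\ 1\le B\le\sqrt p$, and $d/2\le pB\le d$.

The null machine $Q$ has $p$ disjoint blocks of $B$ units. Distinct units in the same block have coupling $\beta/B$. All other couplings, and all biases, are zero. Thus $Q\in\Omega(w)$. The block averages $\xi_1,\dots,\xi_p$ are iid, symmetric and bounded by one. Let $\sigma^2$ be their variance.

Because $\beta>1$, this variance is bounded below uniformly in $B$. To see this, let $\Psi(s)$ be the logarithm of the mean of $\exp(sB\xi_1^2/2)$ under the uniform law. Convexity gives $\Psi(\beta)\le\beta\Psi'(\beta)=\beta B\sigma^2/2$. Changing measure to independent signs with mean $y$ and applying Jensen's inequality gives

$$\Psi(\beta)\ge B\left\{\beta y^2/2-\mathcal I(y)\right\},$$

where $\mathcal I(y)=y^2/2+O(y^4)$ is the KL divergence of one such sign from a fair sign. For a small fixed $y>0$, we obtain $\sigma^2\ge y^2-2\mathcal I(y)/\beta=:\sigma_0^2>0$.

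Next, let $a\in\mathbb R^p$ have independent entries, uniform on $[-2,-1]\cup[1,2]$, and put $u=a/\|a\|$. Each entry of $u$ is at most $2/\sqrt p$ in absolute value. Define

$$T_u=\frac{u^T\xi}\sigma,\qquad \lambda=\frac{(w-\beta)\sigma_0^2}8,\qquad\gamma=\lambda B.$$

For a number $z\in[0,1]$ to be chosen below, the alternatives are

$$P_u(x)\propto Q(x)\exp\left\{-\frac\gamma2\left(T_u(x)-z\right)^2\right\}.\tag{4}$$

The choice of $p$ balances two costs. Informally, finding the direction $u$ takes about $p$ observations. Without knowing $u$, detecting a shift of size $z\approx\epsilon/\sqrt B$ in $p$ dimensions takes about $\sqrt p/z^2\approx d/(\epsilon^2\sqrt p)$ observations.

### 3.1 Main Results

We first bound the inner expectation in (3).

**Lemma 2.** *Let $\rho=u^Tu'$. Uniformly in $z\in[0,1]$ and in the possible values of $u$ and $u'$ with $|\rho|<1$,*

$$\mathbb E_Q(L_uL_{u'})\le\exp\left(\frac Cp+z^2|\rho|\right)(1-\rho^2)^{-C},\tag{5}$$

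*and*

$$\mathbb E_{P_u}(T_u-z)^2\le C/\gamma.\tag{6}$$

*Proof.* Let $X\sim Q$, and let $W,W'$ be $N(0,1/\gamma)$ variables, all independent. Write $f_u$ for the density of $T_u+W$, and $f_{u,u'}$ for the density of $(T_u+W,T_{u'}+W')$. By (4),

$$\mathbb E_Q(L_uL_{u'})=\frac{f_{u,u'}(z,z)}{f_u(z)f_{u'}(z)}.\tag{7}$$

Let $\varphi$ be the characteristic function of $\xi_1/\sigma$. This variable is symmetric, has variance one, and is bounded by $1/\sigma_0$. Hence there is a constant $y_0>0$ such that

$$\varphi(y)>0\quad\text{and}\quad\left|\log\varphi(y)+y^2/2\right|\le Cy^4\le y^2/4\qquad\text{for }|y|\le y_0.$$

For $s\in\mathbb R^2$, write $y=s_1u+s_2u'$. Fourier inversion gives

$$f_{u,u'}(z,z)=\frac1{4\pi^2}\int e^{-iz(s_1+s_2)-\|s\|^2/(2\gamma)}\prod_{g=1}^p\varphi(y_g)\,ds.\tag{8}$$

If the product is replaced by $e^{-\|y\|^2/2}$, the right side becomes $\phi_\rho(z,z)$. Here, $\phi_\rho$ is the centered bivariate normal density with variances $\omega=1+1/\gamma$ and covariance $\rho$.

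In either integral, the region $\|s\|>y_0\sqrt p/3$ contributes at most $C\gamma e^{-cp/\gamma}$ in absolute value. This is at most $C/p$, since $\gamma\le\lambda\sqrt p$. On the remaining region, $|y_g|\le3\|s\|/\sqrt p\le y_0$, and therefore

$$0<\prod_g\varphi(y_g)\le e^{-\|y\|^2/4},\qquad\left|\prod_g\varphi(y_g)-e^{-\|y\|^2/2}\right|\le\frac{C\|s\|^4}p\,e^{-\|y\|^2/4}.$$

Now $\|y\|^2=\|s\|^2+2\rho s_1s_2$. Integrating the two bounds yields

$$f_{u,u'}(z,z)\le C(1-\rho^2)^{-1/2}\quad\text{for }|\rho|<1,\tag{9}$$

$$|f_{u,u'}(z,z)-\phi_\rho(z,z)|\le C/p\quad\text{for }|\rho|\le1/2.\tag{10}$$

The same calculation with one Fourier variable gives $|f_u(z)-\phi(z)|\le C/p$, where $\phi$ is the $N(0,\omega)$ density. Since $1\le\omega\le1+1/\lambda$ and $0\le z\le1$, both $\phi(z)$ and $f_u(z)$ lie between positive constants.

With $\bar\rho=\rho/\omega$, we have

$$\frac{\phi_\rho(z,z)}{\phi(z)^2}=(1-\bar\rho^2)^{-1/2}\exp\left\{\frac{z^2\bar\rho}{\omega(1+\bar\rho)}\right\}\le(1-\rho^2)^{-1/2}e^{z^2|\rho|}.$$

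Together with (7) and (10), this proves (5) for $|\rho|\le1/2$. For $|\rho|>1/2$, use (9), and absorb the constant factor into a power of $(1-\rho^2)^{-1}\ge4/3$.

Finally, let $\tilde f_u$ be defined like $f_u$, with $\gamma/2$ in place of $\gamma$. The one-variable calculation also gives $\tilde f_u(z)\le C$. Thus

$$\mathbb E_{P_u}\exp\left\{\gamma(T_u-z)^2/4\right\}=\sqrt2\,\tilde f_u(z)/f_u(z)\le C,$$

and (6) follows from Jensen's inequality. □

We can now verify that (4) defines admissible alternatives.

**Lemma 3.** *There is a $z\in[0,1]$, with $z^2\le C/\sqrt p$, for which every $P_u$ belongs to $\Omega(w)$ and satisfies $\min(\Delta_1,\Delta_2,\Delta_3)\ge\epsilon$. Each coupling of $P_u$ differs from that of $Q$ by at most $C/d$.*

*Proof.* Put $z=K\sigma\epsilon/(\lambda\sqrt B)$, where $K\ge1$ will be fixed at the end. Since $B\ge d/(2p)$ and $p\le2(d/\epsilon^2)^{2/3}$,

$$z^2\le\frac{2K^2p\epsilon^2}{\lambda^2d}\le\frac{6K^2}{\lambda^2\sqrt p}.$$

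In particular, $z\le1$ for large $d$.

Write $T_u=v^Tx$, where $v_j=u_g/(\sigma B)$ if unit $j$ is in block $g$, and $v_j=0$ if it is in no block. Expanding (4) shows that $P_u$ is an FVBM with bias $b=\gamma zv$. Its couplings are those of $Q$ plus the off-diagonal entries of $-\gamma vv^T$.

Each added entry is at most $4\lambda/(\sigma^2pB)\le C/d$ in absolute value. The added absolute row sums are therefore at most $4\lambda/\sigma^2\le(w-\beta)/2$. Also,

$$\|b\|=K\epsilon,\qquad\max_j|b_j|\le2K/\sqrt{pB}\le3K/\sqrt d.$$

Hence the width is at most $w$ for large $d$.

Lemma 1 now gives $\Delta_3^2\ge c_wK^2\epsilon^2$. By (6), $b^T\Sigma b\le C\gamma z^2\le CK^2\epsilon^2$, and so

$$\Delta_1^2\ge\frac{(b^T\mu)^2}{b^T\Sigma b}\ge cK^2\epsilon^2.$$

These constants do not depend on $K$, provided that $d$ is large enough for the given $K$. We can thus fix $K$ first, so that all three separations are at least $\epsilon$, and then fix the threshold for $d$. □

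It remains to control the overlap $\rho$, including its values near $\pm1$.

**Lemma 4.** *For $p\ge2$, the variable $\Lambda=-p\log(1-\rho^2)$ satisfies $\mathbb P(\Lambda>y)\le2e^{-cy}$ for all $y\ge0$.*

*Proof.* Condition on $u'$. If $1-\rho^2\le\eta^2$, then $a$ lies in a cylinder with axis $u'$, length $4\sqrt p$ and radius $2\eta\sqrt p$. The density of $a$ is at most one, and an $m$-dimensional ball of radius $r$ has volume at most $(2\pi er^2/m)^{m/2}$. Thus, for an absolute constant $C_0>1$,

$$\mathbb P(1-\rho^2\le\eta^2)\le(C_0\eta)^{p-1}.$$

For $\eta\le C_0^{-2}$, this is at most $\eta^{p/4}$. Taking $\eta^2=e^{-y/p}$ gives $\mathbb P(\Lambda>y)\le e^{-y/8}$ when $y\ge4p\log C_0$.

For smaller $y$, the event $\Lambda>y$ implies $\rho^2>1-e^{-y/p}\ge cy/p$. Condition also on the absolute values of the entries of $a$. Then $\rho$ is a sum of independent signs whose squared coefficients total at most $4/p$. Hoeffding's inequality gives $\mathbb P(|\rho|>s)\le2e^{-ps^2/8}$, which completes the proof. □

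**Theorem 5.** *Fix $w>0$ and $\alpha\in(0,1/2)$. For all sufficiently large $d$, all $0<\epsilon\le1$, and each $\Delta\in\{\Delta_1,\Delta_2,\Delta_3\}$,*

$$N(\Delta)\ge N^*(\Delta)\ge c\,\frac{\sqrt d}{\epsilon^2}.$$

*If $w>1$, then*

$$N(\Delta)\ge c\left(\frac{\sqrt d}{\epsilon^2}+\frac{d^{2/3}}{\epsilon^{4/3}}\right).\tag{11}$$

*Proof.* The first bound is the known one for product distributions [5, 10], and we recall its proof. Take $M=0$, let $Q$ be uniform, and let the biases be independent and uniform on $\{-h,h\}$, where $h=2\epsilon/\sqrt d$. Then $\Delta_1^2=d\sinh^2h$, $\Delta_2^2=dh^2$ and $\Delta_3^2=dh\tanh h$ are all at least $\epsilon^2$. By (3),

$$1+\chi^2\le\cosh^d(n\tanh^2h)\le\exp(8n^2\epsilon^4/d),$$

which proves the bound.

If $\epsilon<d^{-1/4}$, the first term of (11) is the larger one, and there is nothing more to prove. Otherwise, use (4) with the $z$ of Lemma 3, and suppose that $n\le\delta p$. Since $p\rho^2\le\Lambda$,

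$$nz^2|\rho|\le C\delta\sqrt p\,|\rho|\le C\delta(1+\Lambda).$$

Equations (3) and (5) give

$$1+\chi^2\le\mathbb E\exp\{C\delta(1+\Lambda)\}.$$

By Lemma 4, the right side tends to one as $\delta\to0$, uniformly in $p$. For a small constant $\delta$, we therefore have $N(\Delta)>\delta p\ge\delta d^{2/3}/\epsilon^{4/3}$. □

The proof uses a single null machine. By Lemma 3, the bound (11) therefore persists when the test is told every coupling to within $C/d$.

## 4 Tests That Attain the Bounds

Our main tool is the statistic of [2, 9], applied to transformed observations $V_i$:

$$U=\frac1{n(n-1)}\sum_{i\ne i'}V_i^TV_{i'}.$$

**Lemma 6.** *Let $V_1,\dots,V_n$, $n\ge2$, be iid with mean $\nu$ and covariance matrix $\Gamma$. For $q>0$, consider the test that rejects when $U>4q/\sqrt\alpha$.*

*(i) If $\nu=0$ and $\|\Gamma\|_F\le nq$, it rejects with probability at most $\alpha/4$.*

*(ii) If $\|\nu\|^2\ge128\alpha^{-1}\max(q,\|\Gamma\|_F/n)$, it rejects with probability at least $1-\alpha/4$.*

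*Proof.* We have $\mathbb EU=\|\nu\|^2$ and

$$\operatorname{Var}U=\frac{4\nu^T\Gamma\nu}n+\frac{2\|\Gamma\|_F^2}{n(n-1)}\le4\|\nu\|^2\frac{\|\Gamma\|_F}n+4\frac{\|\Gamma\|_F^2}{n^2}.$$

In case (ii), the threshold is at most $\|\nu\|^2/2$. Both claims follow from Chebyshev's inequality. □

### 4.1 Width at Most One

When $w<1$, Dobrushin's condition bounds the operator norm of $\Sigma$, and Lemma 6 applies directly. At $w=1$, the operator norm is unbounded, as the critical Curie-Weiss model shows. We prove that the Frobenius norm still has order $\sqrt d$. As in the analysis of that model in [16], we exploit the cubic term of the hyperbolic tangent.

**Lemma 7.** *If $\theta\in\Omega(1)$, then $\|\Sigma\|_F\le4\sqrt d$.*

*Proof.* Since $X=t+r$, we have $\Sigma=D+A^T+\operatorname{Cov}(t)$. By Lemma 1, $\|D\|_F$ and $\|A\|_F$ are at most $\sqrt d$. It suffices to show that $\|\operatorname{Cov}(t)\|_F^2\le4d$.

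Consider the continuous-time Gibbs sampler $Y_u$, in which each unit is resampled at rate one. Its generator is $-\sum_lr_l\partial_l$. For a function $f$, put

$$F(x)=\int_0^\infty\left\{\mathbb E[f(Y_u)\mid Y_0=x]-\mathbb Ef\right\}du.$$

The integral converges because the chain is finite and irreducible, and $f-\mathbb Ef=\sum_lr_l\,\partial_lF$. By (2), for every $g$,

$$\operatorname{Cov}(f,g)=\sum_l\mathbb E\left[(1-t_l^2)\,\partial_lF\,\partial_lg\right].\tag{12}$$

Start two copies $Y,Y'$ at states that differ only in unit $l$. Update them with the same clocks and the same uniform variables. Their Hamming distance $H$ has drift

$$\tfrac12\sum_j|t_j(Y)-t_j(Y')|-H.$$

The width bound gives $\sum_j|m_j^T(Y-Y')|\le2H$. The power series of $\operatorname{artanh}$ gives

$$|\operatorname{artanh}y-\operatorname{artanh}y'|\ge|y-y'|+\tfrac13|y^3-y'^3|.$$

Hence the drift is at most $-\frac16\sum_j|t_j^3(Y)-t_j^3(Y')|$. Since $H$ starts at one and is nonnegative,

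$$\int_0^\infty\mathbb E\sum_j\left|t_j^3(Y_u)-t_j^3(Y'_u)\right|du\le6.\tag{13}$$

For $s\in[0,1]$, let $e_s(y)=\operatorname{sign}(y)\mathbf 1\{|y|>s\}$. This is nondecreasing in $y$, so for $y,y'\in[-1,1]$,

$$\int_0^1s^2|e_s(y)-e_s(y')|\,ds=\tfrac13|y^3-y'^3|.$$

Let $F_{j,s}$ be the function $F$ associated with $f=e_s(t_j)$. The coupling gives

$$|\partial_lF_{j,s}(x)|\le\frac12\int_0^\infty\mathbb E\left|e_s(t_j(Y_u))-e_s(t_j(Y'_u))\right|du.$$

By (13), we obtain, for every $l$ and $x$,

$$\int_0^1s^2\sum_j|\partial_lF_{j,s}(x)|\,ds\le1.\tag{14}$$

Let $[y]_s$ denote $y$ truncated to $[-s,s]$. Truncation is 1-Lipschitz, so $\sum_k|\partial_l[t_k]_s|\le\sum_k|m_{kl}|\le1$. Combining (12) and (14) yields

$$\int_0^1s^2\sum_{j,k}\left|\operatorname{Cov}(e_s(t_j),[t_k]_s)\right|ds\le d.\tag{15}$$

Finally, let $G_{jk}(s)=\operatorname{Cov}([t_j]_s,[t_k]_s)$. This function is absolutely continuous, satisfies $|G_{jk}(s)|\le s^2$, and has almost everywhere the derivative

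$$G'_{jk}(s)=\operatorname{Cov}(e_s(t_j),[t_k]_s)+\operatorname{Cov}([t_j]_s,e_s(t_k)).$$

Therefore, by (15),

$$\|\operatorname{Cov}(t)\|_F^2=\sum_{j,k}G_{jk}(1)^2\le2\int_0^1s^2\sum_{j,k}|G'_{jk}(s)|\,ds\le4d.\qquad\square$$

### 4.2 Arbitrary Fixed Width

At larger widths, we use half of the data to shrink the directions of large variance. Take $2n$ observations, with $n\ge2$, and a number $\tau\ge d$. Put

$$R=\left(\tau I+\sum_{i=n+1}^{2n}X_iX_i^T\right)^{-1},\qquad d_\tau=\min\left(d,\frac{nd}\tau\right),\qquad q=\frac8{n^2}\sqrt{\frac{d_\tau}\alpha}.$$

The *ridge test* is the test of Lemma 6 with this $q$ and with $V_i=R^{1/2}X_i$, $i\le n$.

**Lemma 8.** *Let $X$ have any distribution on $\{-1,1\}^d$. If $\mu=0$, the ridge test rejects with probability at most $\alpha/2$. There is a constant $C$ such that it rejects with probability at least $1-\alpha$ whenever some $v\ne0$ satisfies*

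$$\frac{(\tau+n)(v^T\mu)^2}{\tau\|v\|^2+n\,\mathbb E(v^TX)^2}\ge C\left(\frac{\sqrt d}n+\frac{\sqrt{\tau d}}{n^{3/2}}\right).\tag{16}$$

*Proof.* Let $\nu$ and $\Gamma$ be the mean and covariance matrix of $V_1$ given $R$. Let $J$ be the $2\times2$ matrix with entries $J_{ii'}=X_i^TRX_{i'}$, $i,i'\in\{1,2\}$. Since $0\preceq\Gamma\preceq\mathbb E(V_1V_1^T\mid R)$,

$$\|\Gamma\|_F^2\le\mathbb E(J_{12}^2\mid R).$$

Let $\mathbf X$ have rows $X_1^T,X_2^T,X_{n+1}^T,\dots,X_{2n}^T$, and set $H=\mathbf X(\tau I+\mathbf X^T\mathbf X)^{-1}\mathbf X^T$. The eigenvalues of $H$ lie in $[0,1]$, its rank is at most $d$, and its diagonal entries are at most $d/\tau$. Thus

$$\|H\|_F^2\le\operatorname{tr}H\le(n+2)d_\tau/n.$$

The rows of $\mathbf X$ are exchangeable, so $\mathbb EH_{12}^2\le d_\tau/n^2$.

By the Woodbury identity, the leading $2\times2$ block of $H$ is $I-(I+J)^{-1}$. Hence $H_{12}=J_{12}/\det(I+J)$. The diagonal entries of $J$ are at most $d/\tau\le1$, so this determinant is at most four. We conclude that

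$$\mathbb E\|\Gamma\|_F^2\le16d_\tau/n^2.$$

By Markov's inequality, $\|\Gamma\|_F\le nq$ except with probability $\alpha/4$. The first claim follows from Lemma 6(i), applied conditionally on $R$.

For the second claim, the Cauchy-Schwarz and Markov inequalities show that, except with probability $\alpha/4$,

$$\|\nu\|^2=\mu^TR\mu\ge\frac{(v^T\mu)^2}{v^TR^{-1}v}\ge\frac\alpha4\cdot\frac{(v^T\mu)^2}{\tau\|v\|^2+n\,\mathbb E(v^TX)^2}.$$

Since $(\tau+n)\sqrt{d_\tau}\le\sqrt{\tau nd}+n\sqrt d$, condition (16) with $C$ large makes the right side at least $128q/\alpha$. Lemma 6(ii) then applies, and the total failure probability is at most $3\alpha/4$. □

For $\Delta_2$ and $\Delta_3$, we shall take $v=b$ in (16). The difficulty is that rare large values of $Y=b^TX$ can inflate the denominator. However, (1) implies

$$\mathbb P(Y=-y)=e^{-2y}\,\mathbb P(Y=y),\tag{17}$$

so such values are mostly positive. We detect this asymmetry with a second test, whose analysis uses the Gaussian change of measure from PAC-Bayes margin bounds [15].

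For $n\ge2$, let $h=\sqrt{8\log n}$ and $\psi(y)=\frac12\operatorname{sign}(y)\mathbf 1\{|y|>h\}$. With $G\sim N(0,I/d)$, define

$$\mathcal E=\mathbb E_G\prod_{i=1}^n\left\{1+\psi(G^TX_i)\right\}.$$

The *tail test* rejects when $\mathcal E\ge2/\alpha$.

**Lemma 9.** *If $b=0$, the tail test rejects with probability at most $\alpha/2$. There is a constant $C_1$ such that it rejects with probability at least $1-\alpha$ whenever $b\ne0$ and*

$$nL^2\,\mathbb P(Y\ge L)\ge C_1d\|b\|^2\log n\quad\text{for some }L\ge2.\tag{18}$$

*Proof.* If $b=0$, the observations are independent and symmetric, so $\mathbb E\mathcal E=1$. Markov's inequality gives the first claim.

Suppose that (18) holds. With $\Phi$ the standard normal distribution function, put

$$\pi(y)=\Phi(hy/L-h),\qquad g(y)=\pi(y)\log\tfrac32-\pi(-y)\log2.$$

Shifting the law of $G$ by $hb/L$ has KL cost $\kappa=4d\|b\|^2(\log n)/L^2$. Moreover, $G^Tx$ is standard normal for every $x\in\{-1,1\}^d$. Changing measure and applying Jensen's inequality therefore gives

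$$\log\mathcal E\ge\sum_{i=1}^ng(b^TX_i)-\kappa.\tag{19}$$

Let $S=n\mathbb E\pi(Y)$. By (18), $S\ge\frac n2\mathbb P(Y\ge L)\ge C_1\kappa/8$. Since this probability is positive, $L\le\sqrt d\,\|b\|$. It follows that $\kappa\ge4\log2>2$, and so $S\ge C_1/4$.

When $Y\ge-1$, we have $\pi(-Y)\le\Phi(-h/2)\le1/n$. Applying (17) on $\{Y<-1\}$, we get

$$n\mathbb E\pi(-Y)\le1+e^{-2}S.$$

The sum in (19) thus has mean at least $0.3S-1$. Since $g(y)^2\le\pi(y)+\pi(-y)$, its variance is at most $2S+1$.

If $C_1\ge80$, then $\kappa\le0.1S$. Chebyshev's inequality now gives $\log\mathcal E\ge0.1S-1$, except with probability $100(2S+1)/S^2$. As $S\ge C_1/4$, a large enough $C_1$ proves the second claim. □

### 4.3 Optimal Sample Sizes

**Theorem 10.** *Fix $w>0$ and $\alpha\in(0,1/2)$. The following hold for all sufficiently large $d$ and all $0<\epsilon\le1$, with constants depending only on $w$ and $\alpha$.*

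*(a) If $w\le1$, then $N(\Delta)\asymp\sqrt d/\epsilon^2$ for each $\Delta\in\{\Delta_1,\Delta_2,\Delta_3\}$.*

*(b) If $w>1$, then*

$$N(\Delta_1)\asymp\frac{\sqrt d}{\epsilon^2}+\frac{d^{2/3}}{\epsilon^{4/3}}.$$

*(c) If $w>1$ and $\Delta\in\{\Delta_2,\Delta_3\}$, then*

$$c\left(\frac{\sqrt d}{\epsilon^2}+\frac{d^{2/3}}{\epsilon^{4/3}}\right)\le N(\Delta)\le C\left(\frac{\sqrt d}{\epsilon^2}+\frac{(d\log d)^{2/3}}{\epsilon^{4/3}}\right).$$

*(d) For every $w$, $N^*(\Delta_2)\asymp\sqrt d/\epsilon^2$.*

*Proof.* All of the lower bounds are in Theorem 5.

(a) Apply Lemma 6 with $V_i=X_i$ and $q=4\sqrt d/n$. Lemma 7 bounds the covariance matrix, and Lemma 1 gives $\|\mu\|\ge c_w\epsilon$ under the alternative.

(b) Use the ridge test with $\tau=d$, and take $v=\Sigma^{-1}\mu$. Then

$$v^T\mu=\Delta_1^2,\qquad\|v\|^2\le\Delta_1^2/c_w,\qquad\mathbb E(v^TX)^2=\Delta_1^2+\Delta_1^4.$$

The left side of (16) is at least $c_w\Delta_1^2/(1+\Delta_1^2)\ge c_w\epsilon^2/2$. It therefore suffices that $\epsilon^2\ge C(\sqrt d/n+d/n^{3/2})$, which gives the stated sample size.

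(c) For $n\ge3$, set $\tau=d\log n\log d$, and reject when either the ridge test or the tail test rejects. By Lemmas 8 and 9, T1 holds. Under either alternative, Lemma 1 gives $\Delta_3^2\ge c_w\epsilon^2$. If (18) holds, the tail test has the required power, so suppose that it fails.

By (17), we have $\Delta_3^2=\mathbb EY=\mathbb E(Y\tanh Y)$ and $\mathbb P(|Y|>L)\le2\mathbb P(Y\ge L)$. Also, $\min(y^2,4)\le3y\tanh y$ and $|Y|\le wd$. Consequently,

$$\begin{aligned}
n\mathbb EY^2&=n\mathbb E\min(Y^2,4)+n\int_2^{wd}2L\,\mathbb P(|Y|>L)\,dL\\
&\le3n\Delta_3^2+4C_1d\|b\|^2\log n\log(wd)\\
&\le3n\Delta_3^2+C\tau\|b\|^2.
\end{aligned}$$

Since $\|b\|^2\le\Delta_3^2/c_w$, the left side of (16) with $v=b$ is at least $c\Delta_3^2$. Thus T2 holds when

$$\epsilon^2\ge C\left(\frac{\sqrt d}n+\frac{d\sqrt{\log n\log d}}{n^{3/2}}\right).$$

If $n\le d^2$, the second term in parentheses is at most $2d(\log d)/n^{3/2}$. If $n>d^2$, it is at most $(\sqrt d/n)\,n^{-1/4}\log n\le C\sqrt d/n$. The stated sample size therefore suffices.

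(d) Use the pseudolikelihood score at zero bias, $V=X-\tanh(MX)$, with $\tanh$ applied entrywise. Then $V=r+e$, where

$$e_j=\tanh(m_j^TX+b_j)-\tanh(m_j^TX).$$

By the mean value theorem, $e_j$ is $b_j$ times a factor in $[\cosh^{-2}w,1]$. Hence $\nu=0$ if $b=0$, and in general $\|\nu\|\ge\|b\|\cosh^{-2}w$. Moreover, $\Gamma\preceq2\mathbb E(rr^T)+2\mathbb E(ee^T)$, so Lemma 1 gives

$$\|\Gamma\|_F\le2(1+w)\sqrt d+2\|b\|^2.$$

Lemma 6 with $q=2(1+w)\sqrt d/n$ now yields T1 and T2 for $n\ge C\sqrt d/\epsilon^2$. □

The tests in (a), (b) and (d) can be computed in polynomial time. The test in (c) involves a high-dimensional integral, and we make no claim about its computational cost.

## 5 Conclusions

For a fixed separation, the zero-bias hypothesis of [18] can be tested with far fewer observations than units at every fixed width. The exponent of $d$ is $1/2$ up to and including width one, and jumps to $2/3$ above it. Parts (c) and (d) of Theorem 10 show that the larger exponent is the cost of not knowing the couplings.

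The rates are sharp up to constants for Mahalanobis separation. For the other two separations at widths above one, we have not closed the gap of $(\log d)^{2/3}$, and we do not know whether a polynomial-time test attains the exponent $2/3$. It would also be of interest to describe the crossover between the two rates when $w$ decreases to one as $d$ grows.
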